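\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PS}{(P'_{S_0,\ldots,S_m})}

\title{A short proof that quadratic convex relaxations match the semi-definite
bound for Quadratically Constrained Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(P)$ be a quadratically constrained quadratic program with bounded
variables. \citet{Lam20} associates with $(P)$ a family of quadratic convex
relaxations, and her main theorem states that the best bound of this family is
the value of the ``Shor's plus RLT plus Triangle'' semi-definite relaxation. We
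prove this theorem by making three substitutions in the optimality condition of
one least-squares problem. The proof needs no dual program, no duality or minimax
theorem, and no constraint qualification. We also obtain her classification of 48
valid inequalities from one identity, and we recover her formula for the optimal
relaxation. Finally, an example in two variables shows that the best bound is a
supremum that need not be attained.
\end{abstract}

\section{Introduction}

The subject of this paper is the strength of convex relaxations of the problem
\[
(P)\quad
\left\{
\begin{array}{lll}
\min & f_0(x)=\ip{Q_0}{xx^T}+c_0^Tx\\[2pt]
\text{s.t.} & f_r(x)=\ip{Q_r}{xx^T}+c_r^Tx\le b_r, & r=1,\ldots,m,\\[2pt]
& \ell\le x\le u,\quad x\in\R^n .
\end{array}
\right.
\]
The matrices $Q_r$ belong to the space $\Sn$ of real symmetric matrices of order
$n$, with inner product $\ip AB=\sum_{i,j}A_{ij}B_{ij}$ and norm
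$\|A\|=\ip AA^{1/2}$. We write $A\succeq B$ when $A-B$ is positive
semi-definite. We keep the two standing assumptions of \citet{Lam20}: $(P)$ is
feasible, and $\ell\ge0$.

Lower bounds for $(P)$ are usually obtained by introducing a matrix $Y$ that
stands for $xx^T$. One can tie $Y$ to $x$ by linear inequalities, such as those
of \citet{McC76} and \citet{Pad89}, and one can also impose $Y\succeq xx^T$
\citep{Ans09}. Quadratic convex reformulation avoids this last constraint: it
keeps a convex quadratic part $\ip{S_r}{xx^T}$ in each $f_r$ and linearizes the
rest. \citet{EllLam19} showed that well chosen matrices $S_r$ give the
semi-definite bound when McCormick's inequalities are used. Theorem~1 of
\citet{Lam20} extends this to her General Triangle inequalities. Other links
between convex quadratic and semi-definite relaxations are found in
\citet{FujKoj97}, \citet{Ans12} and \citet{LamPor}.

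The proofs of this theorem and of its variants that we know attach a multiplier
to each linear constraint and then appeal to strong duality. \citet{Lam20} writes
out the dual of the semi-definite relaxation, uses the absence of a duality gap,
picks an optimal dual solution, and follows the multipliers through a chain of
estimates. For binary problems, \citet{LuEtAl26} likewise compute an explicit
Lagrangian dual and invoke strong duality. \citet{HuXu26} give a concise account
of the passage from a dual feasible point to a convex reformulation, and obtain
the absence of a gap from strict feasibility of the dual.

We leave all the linear constraints inside one compact convex set, and regard
$S_0$ as the multiplier of the single constraint $Y\succeq xx^T$. The matrix
$S_0$ can then be read from the residual of a least-squares problem. This removes
both the computation with multipliers and the duality theorem behind it. The tool
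is classical and we claim no novelty for it. It is the nearest-point proof of the
separation theorem, applied in the space of objective and constraint values as in
Lagrangian duality \citep[Chapter~8]{Lue69}. The idea of reading multipliers from
a minimizer of squared violations appears in \citet{McS73}. Once the problem is
put in this form, one could also conclude by the minimax theorem of \citet{Sio58},
but the direct argument is short enough to make this unnecessary.

Section~\ref{sec:tri} defines the General Triangle inequalities and classifies
them without a case-by-case study. Section~\ref{sec:main} proves the main
theorem, using only the definitions from Section~\ref{sec:tri}.
Section~\ref{sec:att} deals with the existence and the form of optimal matrices,
and Section~\ref{sec:conc} concludes.

\section{The General Triangle inequalities from one identity}
\label{sec:tri}

Let $z=(x,Y)\in\R^n\times\Sn$. For a polynomial $q(x)$ of degree at most two,
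$[q]$ denotes the affine function of $z$ obtained by replacing each $x_ix_j$ by
$Y_{ij}$. Put
\[
a_i^+=x_i-\ell_i,\qquad a_i^-=u_i-x_i,\qquad d_i=a_i^++a_i^-=u_i-\ell_i ,
\]
and identify the signs $\pm$ with $\pm1$. McCormick's inequalities define the set
\[
\mathcal C=\bigl\{z:\ [a_i^\alpha a_j^\beta]\ge0
\ \text{ for all } i\le j \text{ and all signs }\alpha,\beta\bigr\}.
\]

Fix three distinct indices $i,j,k$. For a sign vector $s=(s_i,s_j,s_k)$, let
$p_s=a_i^{s_i}a_j^{s_j}a_k^{s_k}$. Choose $s$, one of the three indices (say
$i$), and signs $t_j,t_k$ with $t_jt_k=-s_is_js_k$. In the polynomial
\[
q=p_s+x_i\,a_j^{t_j}a_k^{t_k}
\]
the cubic terms cancel, and $q\ge0$ on the box because $\ell\ge0$. The
$8\cdot3\cdot2=48$ inequalities $[q]\ge0$ are those examined by \citet{Lam20}.
Setting $t_i=+$ and writing $x_i=a_i^++\ell_i$, we obtain
\begin{equation}\label{eq:id}
q=p_s+p_t+\ell_i\,a_j^{t_j}a_k^{t_k}.
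\end{equation}
Her \emph{General Triangle inequalities} are those with $t=-s$. There are 12 of
them, since $s_i=-$ is then forced while $s_j$, $s_k$ and the distinguished index
are free. Let $\mathcal G$ be the set of points $z$ that satisfy them for every
triple of indices.

The next statement gathers Propositions~1--8 of \citet{Lam20}. The point used in
part (ii) of the proof is the one she uses, written uniformly in $s$.

\begin{proposition}\label{prop:tri}
If $t\ne-s$, then $[q]\ge0$ on $\mathcal C$. If $t=-s$ and $d_id_jd_k>0$, then
$[q]<0$ at some point of $\mathcal C$.
\end{proposition}

\begin{proof}
Since $t_it_jt_k=-s_is_js_k$, the vectors $s$ and $t$ differ in one position or
in all three.
\begin{enumerate}[(i)]
\item If they differ only in position $h$, then $p_s+p_t$ is $d_h$ times the
product of the two common factors. By \eqref{eq:id}, $[q]\ge0$ is a non-negative
combination of McCormick's inequalities.

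\item Let $t=-s$. For $h\in\{i,j,k\}$, define the affine function $y_h$ of $x_h$
by $a_h^{\pm s_h}=d_h(1\pm y_h)/2$. Then \eqref{eq:id} reads
\[
q=\tfrac14d_id_jd_k\,(1+y_iy_j+y_iy_k+y_jy_k)+\tfrac14\ell_id_jd_k\,(1+y_jy_k).
\]
Take $x=(\ell+u)/2$. Put $Y_{gh}=x_gx_h-s_gs_hd_gd_h/4$ for distinct
$g,h\in\{i,j,k\}$, and $Y_{gh}=x_gx_h$ for all other entries. This point is in
$\mathcal C$, because there
$[a_g^\alpha a_h^\beta]=d_gd_h/4+\alpha\beta(Y_{gh}-x_gx_h)\ge0$. It gives
$[y_iy_j]=[y_iy_k]=[y_jy_k]=-1$, so $[q]=-d_id_jd_k/2<0$.\qedhere
\end{enumerate}
\end{proof}

On the unit box the last term of \eqref{eq:id} vanishes. The 12 inequalities then
reduce to the four inequalities $[p_s+p_{-s}]\ge0$. These are the Triangle
inequalities of \citet{Pad89}, in their familiar form as sums of products of
bound factors in the sense of \citet{SheAda90}.

\section{Computing the value of the best quadratic convex relaxation}
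\label{sec:main}

For $z=(x,Y)$ and $r=0,\ldots,m$, put
\[
L_r(z)=\ip{Q_r}{Y}+c_r^Tx,\qquad E(z)=xx^T-Y .
\]
Given $S_0,\ldots,S_m\succeq0$, \citet{Lam20} replaces $f_r$ by the convex
function $\ip{S_r}{xx^T}+c_r^Tx+\ip{Q_r-S_r}{Y}$, which equals
$L_r(z)+\ip{S_r}{E(z)}$. Her relaxation is therefore
\[
\PS\quad
\left\{
\begin{array}{lll}
\min & L_0(z)+\ip{S_0}{E(z)}\\[2pt]
\text{s.t.} & L_r(z)+\ip{S_r}{E(z)}\le b_r, & r=1,\ldots,m,\\[2pt]
& \ell\le x\le u,\quad z\in\mathcal C\cap\mathcal G .
\end{array}
\right.
\]
With $v(\cdot)$ denoting an optimal value, the best bound of the family is
\[
v(OPT)=\sup_{S_0,\ldots,S_m\succeq0}v\PS .
\]
She writes a maximum here; Section~\ref{sec:att} shows that in general it has to
be read as a supremum.

We collect the linear constraints in the set
\[
K=\{z\in\mathcal C\cap\mathcal G:\ \ell\le x\le u,\ \
L_r(z)\le b_r \text{ for } r=1,\ldots,m\},
\]
which is the feasible set of $(P'_{S_0,0,\ldots,0})$. It is a compact polyhedron,
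since McCormick's inequalities bound each $Y_{ij}$ on both sides in terms of $x$.
The ``Shor's plus RLT plus Triangle'' relaxation is%
\footnote{\citet{Lam20} states $E(z)\preceq0$ in the equivalent form
$\left(\begin{smallmatrix}1&x^T\\x&Y\end{smallmatrix}\right)\succeq0$. She omits
the bounds on $x$ from $(SDP)$, where they follow from
$x_i^2\le Y_{ii}\le(\ell_i+u_i)x_i-\ell_iu_i$.}
\[
(SDP)\qquad \min\{L_0(z):\ z\in K,\ E(z)\preceq0\}.
\]
It is feasible: take $z=(x,xx^T)$ with $x$ feasible for $(P)$.

\begin{theorem}[{\citealp[Theorem~1]{Lam20}}]\label{thm:main}
We have $v(OPT)=v(SDP)$. The supremum defining $v(OPT)$ is unchanged if we
require $S_1=\cdots=S_m=0$.
\end{theorem}

\begin{proof}
$\diamond$ If $z$ is feasible for $(SDP)$ and $S_0,\ldots,S_m\succeq0$, then
$\ip{S_r}{E(z)}\le0$ for every $r$. So $z$ is feasible for $\PS$, with objective
value at most $L_0(z)$. Hence $v(OPT)\le v(SDP)$.

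\medskip\noindent
$\diamond$ Conversely, fix $\gamma<v(SDP)$ and consider the least-squares problem
\begin{equation}\label{eq:ls}
\min\bigl\{(L_0(z)-\gamma)^2+\|W\|^2:\ z\in K,\ W\in\Sn,\ W\succeq E(z)\bigr\}.
\end{equation}
Its feasible set is non-empty. It is closed and convex, since $W\succeq E(z)$
means that $(w^Tx)^2\le w^T(Y+W)w$ for all $w\in\R^n$. As $K$ is compact, so are
the sublevel sets, and there is a minimizer $(\bar z,S)$. Put
$\sigma=L_0(\bar z)-\gamma$. We have $(\sigma,S)\ne(0,0)$, since otherwise
$\bar z$ would be feasible for $(SDP)$ with value $\gamma$.

At $(\bar z,S)$, the derivative of the objective in the direction of any feasible
point $(z,W)$ is non-negative. Thus every feasible point of \eqref{eq:ls}
satisfies
\begin{equation}\label{eq:key}
\sigma\,(L_0(z)-\gamma)+\ip SW\ \ge\ \sigma^2+\|S\|^2\ >\ 0 .
\end{equation}
We make three substitutions in \eqref{eq:key}.
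\begin{enumerate}[(i)]
\item The point $(\bar z,S+ww^T)$ gives $w^TSw\ge0$ for every $w\in\R^n$. So
$S\succeq0$.
\item The point $(z,0)$, with $z$ feasible for $(SDP)$, gives
$\sigma(L_0(z)-\gamma)>0$. Since $L_0(z)>\gamma$, we get $\sigma>0$.
\item The point $(z,E(z))$ gives, after division by $\sigma$,
\begin{equation}\label{eq:bound}
L_0(z)+\ip{S/\sigma}{E(z)}>\gamma\qquad\text{for every } z\in K .
\end{equation}
\end{enumerate}
So $S_0=S/\sigma$ is positive semi-definite and
$v(P'_{S_0,0,\ldots,0})\ge\gamma$. As $\gamma<v(SDP)$ was arbitrary, both claims
follow.
\end{proof}

\section{Existence and form of optimal matrices}
\label{sec:att}

The proof of the main theorem is complete. We now deduce from it Corollary~1 of
\citet{Lam20}, which builds optimal matrices from an optimal dual solution of
$(SDP)$.

Write the constraints that define $K$, other than the bounds on $x$, as
$g_e(z)\le0$. Here $e$ runs over a finite set, $g_e$ is affine, and $M_e\in\Sn$
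is the coefficient of $Y$ in $g_e$. The dual of $(SDP)$ is
\[
(D)\qquad
\sup\Bigl\{\tau:\ \lambda\ge0,\ \
f_0(x)+\sum_e\lambda_eg_e(x,xx^T)\ge\tau\ \text{ for all }x\in\R^n\Bigr\}.
\]
In \citet{Lam20}, the condition that a quadratic function be non-negative on
$\R^n$ is written as a semi-definite constraint of order $n+1$. Put
$S(\lambda)=Q_0+\sum_e\lambda_eM_e$. Grouping the constraints by type gives her
expression $Q_0+\sum_r\alpha_rQ_r+\Phi+\Delta$ for this matrix.

\begin{corollary}\label{cor:dual}
If $(D)$ has an optimal solution $(\lambda^*,\tau^*)$, then $S_0=S(\lambda^*)$
and $S_1=\cdots=S_m=0$ attain $v(OPT)$.
\end{corollary}

\begin{proof}
A quadratic function that is bounded below is convex, so $S(\lambda^*)\succeq0$.
For $z\in K$,
\[
L_0(z)+\ip{S(\lambda^*)}{E(z)}
=f_0(x)+\sum_e\lambda_e^*g_e(x,xx^T)-\sum_e\lambda_e^*g_e(z)\ \ge\ \tau^* .
\]
If $\ell=u$, then $K=\{(\ell,\ell\ell^T)\}$ and every $S_0\succeq0$ is optimal.
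Otherwise some $d_j$ is positive, and it suffices to show that
$\tau^*\ge v(OPT)$. The identity
$d_ja_i^\pm=[a_i^\pm a_j^+]+[a_i^\pm a_j^-]$ shows that the bounds on $x$ hold on
$\mathcal C$, so the inequalities $g_e\le0$ alone define $K$.

Let $S\succeq0$ and $\tau=v(P'_{S,0,\ldots,0})$. We use the Karush--Kuhn--Tucker
theorem for linear constraints: if a differentiable convex function $F$ attains
its minimum $\tau$ on the polyhedron $\{g_e\le0\ \forall e\}$, then
$F+\sum_e\lambda_eg_e\ge\tau$ on the whole space for some $\lambda\ge0$. Apply it
to $F=L_0+\ip SE$ and set $Y=xx^T$. This shows that $(\lambda,\tau)$ is feasible
for $(D)$, so $\tau\le\tau^*$. Taking the supremum over $S$ gives
$v(OPT)\le\tau^*$ by Theorem~\ref{thm:main}.
\end{proof}

The proof in \citet{Lam20} takes the existence of an optimal solution of $(D)$
for granted. It is known that such duals need not be attained without strict
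feasibility; see for instance the discussion in \citet{HuXu26}. In fact $(OPT)$
itself may have no optimal solution, even though $S_1,\ldots,S_m$ are free.

\begin{proposition}\label{prop:att}
The supremum $v(OPT)$ is attained if $E(z^\circ)$ is negative definite for some
$z^\circ\in K$. It is not attained for the instance
\[
\min\{x_1x_2-x_1-x_2:\ x_1^2-2x_1\le-1,\ x\in[0,2]^2\}.
\]
\end{proposition}

\begin{proof}
\leavevmode
\begin{enumerate}[(i)]
\item Choose $\mu>0$ with $E(z^\circ)\preceq-\mu I$. Substituting
$(z^\circ,-\mu I)$ in \eqref{eq:key} gives
$\operatorname{tr}(S/\sigma)<(L_0(z^\circ)-\gamma)/\mu$. So the positive
semi-definite matrices $S/\sigma$ stay bounded as $\gamma$ increases to
$v(SDP)$. By \eqref{eq:bound}, any of their limit points $S_0$ satisfies
$v(P'_{S_0,0,\ldots,0})\ge v(SDP)$.

\item For the instance above, the constraint $L_1(z)\le-1$ reads
$(x_1-1)^2\le E(z)_{11}$. Together with $E(z)\preceq0$, it forces $x_1=1$ and
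$E(z)_{11}=E(z)_{12}=0$. So $Y_{12}=x_2$ and $v(SDP)=-1$.

Now let $S_0,S_1\succeq0$. For $0<\varepsilon\le1$, consider
\[
x=\begin{pmatrix}1\\1\end{pmatrix},\qquad
Y=\begin{pmatrix}1&1-\varepsilon\\1-\varepsilon&2\end{pmatrix},\qquad
E(z)=\begin{pmatrix}0&\varepsilon\\\varepsilon&-1\end{pmatrix}.
\]
At this $x$, McCormick's inequalities say that $0\le Y_{ij}\le2$, and there are
no Triangle inequalities since $n=2$. Hence $z\in\mathcal C\cap\mathcal G$.
Moreover $L_1(z)=-1$ and $L_0(z)=-1-\varepsilon$. For a fixed $A\succeq0$, we
have $\ip A{E(z)}=2\varepsilon A_{12}-A_{22}\le0$ for all small $\varepsilon$,
because either $A_{22}>0$ or $A_{22}=A_{12}=0$. Applying this to $S_0$ and $S_1$,
we find $\varepsilon>0$ for which $z$ is feasible for $(P'_{S_0,S_1})$ with
objective value at most $-1-\varepsilon$. So $v(P'_{S_0,S_1})<-1=v(OPT)$.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion}
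\label{sec:conc}

The equality $v(OPT)=v(SDP)$ follows from the optimality condition of the
least-squares problem \eqref{eq:ls}. It holds for every feasible instance of
$(P)$, including those for which no optimal matrices exist. Apart from the
feasibility of $(SDP)$, the proof uses only that $K$ is compact and convex. It
therefore applies without change when some of the General Triangle inequalities
are dropped, or when other valid inequalities, convex in $(x,Y)$, are added to
both relaxations.

\begin{thebibliography}{99}

\bibitem[Anstreicher(2009)]{Ans09}
K.~M. Anstreicher (2009). Semidefinite programming versus the
reformulation-linearization technique for nonconvex quadratically constrained
quadratic programming. \emph{Journal of Global Optimization} 43, 471--484.

\bibitem[Anstreicher(2012)]{Ans12}
K.~M. Anstreicher (2012). On convex relaxations for quadratically constrained
quadratic programming. \emph{Mathematical Programming} 136, 233--251.

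\bibitem[Elloumi and Lambert(2019)]{EllLam19}
S.~Elloumi and A.~Lambert (2019). Global solution of non-convex quadratically
constrained quadratic programs. \emph{Optimization Methods and Software} 34,
98--114.

\bibitem[Fujie and Kojima(1997)]{FujKoj97}
T.~Fujie and M.~Kojima (1997). Semidefinite programming relaxation for nonconvex
quadratic programs. \emph{Journal of Global Optimization} 10, 367--380.

\bibitem[Hu and Xu(2026)]{HuXu26}
H.~Hu and M.~Xu (2026). Exact convex reformulations of binary quadratic programs
from facially reduced semidefinite relaxations. arXiv:2610.11154.

\bibitem[Lambert(2020)]{Lam20}
A.~Lambert (2020). Valid inequalities and global solution algorithm for
Quadratically Constrained Quadratic Programs. arXiv:2005.02667.

\bibitem[Lambert and Porumbel(n.d.)]{LamPor}
A.~Lambert and D.~Porumbel. Using quadratic cuts to iteratively strengthen
convexifications of box quadratic programs. Authors' version,
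\url{https://deptinfo.cnam.fr/~porumbed/papers/amelieJogo.pdf}.

\bibitem[Lu et~al.(2026)]{LuEtAl26}
C.~Lu, Y.~Fei, J.~Zhou, Z.~Deng and G.~Qu (2026). New reformulations for 0-1
quadratic programming problem using quadratic nonconvex reformulation techniques
and valid inequalities. arXiv:2602.19051.

\bibitem[Luenberger(1969)]{Lue69}
D.~G. Luenberger (1969). \emph{Optimization by Vector Space Methods}. Wiley.

\bibitem[McCormick(1976)]{McC76}
G.~P. McCormick (1976). Computability of global solutions to factorable nonconvex
programs: Part I, convex underestimating problems. \emph{Mathematical
Programming} 10, 147--175.

\bibitem[McShane(1973)]{McS73}
E.~J. McShane (1973). The Lagrange multiplier rule. \emph{American Mathematical
Monthly} 80, 922--925.

\bibitem[Padberg(1989)]{Pad89}
M.~Padberg (1989). The boolean quadric polytope: some characteristics, facets and
relatives. \emph{Mathematical Programming} 45, 139--172.

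\bibitem[Sherali and Adams(1990)]{SheAda90}
H.~D. Sherali and W.~P. Adams (1990). A hierarchy of relaxations between the
continuous and convex hull representations for zero-one programming problems.
\emph{SIAM Journal on Discrete Mathematics} 3, 411--430.

\bibitem[Sion(1958)]{Sio58}
M.~Sion (1958). On general minimax theorems. \emph{Pacific Journal of
Mathematics} 8, 171--176.

\end{thebibliography}
\end{document}
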